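\documentclass{article}

\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}

\title{A Short Proof that Second-order Regret Bounds\\
Give Stochastic Fast Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study online learners whose regret is controlled, on every data sequence,
by the sum of their squared instantaneous regrets. Koolen, Gr\"unwald and
Van Erven proved that such learners, among them Squint and MetaGrad, achieve
fast rates under a Bernstein condition, in expectation and with high
probability. We give a half-page proof of their theorem. It applies the
inequality $e^z \le 1+z+z^2$ once, and needs no central condition, no
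imported martingale inequality and no optimization of a learning rate. The
same argument gives explicit constants and a better dependence on the
confidence level.
\end{abstract}

\section{Introduction}

In online learning, a learner acts for $T$ rounds and is judged by its
regret: its total loss minus that of a fixed action. Against an adversary,
regret of order $\sqrt T$ is typically the best possible
\citep{CesaBianchiLugosi2006}. Some algorithms satisfy a finer,
\emph{second-order} guarantee $\sqrt{VK}+K$, in which $V$ is the sum of the
squared instantaneous regrets and $K$ is a complexity term. Examples are
Adapt-ML-Prod \citep{GSE14} and Squint \citep{squint} for the Hedge setting,
and MetaGrad \citep{metagrad} for online convex optimization.

Such guarantees pay off on stochastic data. \citet[Theorem~11]{GSE14} derived
constant regret for independent losses with a gap, using a Freedman-type
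inequality for the tail bound. \citet[Theorem~3]{KGE16} then proved the
general result: a Bernstein condition with exponent $\kappa \in [0,1]$ gives
regret of order $K^{\frac{1}{2-\kappa}} T^{\frac{1-\kappa}{2-\kappa}}$, in
expectation and with high probability, without independence. Their proof
converts the Bernstein condition into the central condition of
\citet{EGMRW15}, solves an extremal problem to insert a quadratic term into
that condition, and finally optimizes a learning rate.

For the expectation alone, a direct argument is known
\citep{metagrad,metagrad21}. High-probability bounds on the related
cumulative conditional risk are given by \citet{GW18}, \citet{W21} and
\citet{SCGS26}. The last two apply separate martingale inequalities to the
linear and the quadratic sums and then combine them. Exponential inequalities
with a quadratic term, for possibly unbounded variables under a Bernstein
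condition, are obtained by \citet[Theorem~37]{ESI23} through auxiliary lemmas
based on a second-order Taylor approximation.

Here we prove the full theorem of \citet{KGE16} by one short calculation.
From their proof we keep three ideas: to exponentiate a combination of $V$
and the regret, to linearize the square root, and to read both conclusions
off one exponential moment. We bound that moment by the Taylor estimate
familiar from proofs of Bernstein's and Freedman's inequalities
\citep{Freedman1975}, applied to the \emph{whole} exponent, quadratic term
included. This leaves a quadratic polynomial in the excess loss, whose mean
is exactly what the Bernstein condition controls. We then solve for $V$
instead of the regret, which sharpens the tail bound at no extra cost.

Section~\ref{sec:setup} gives the settings and the theorem,
Section~\ref{sec:examples} illustrates the bound, and
Section~\ref{sec:proof} contains the entire proof.

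\section{Setup}\label{sec:setup}

The settings and assumptions are those of \citet{KGE16}, whose results we
cite by their numbers in the arXiv version of May 2016. As in that paper, the
guarantees \eqref{eq:squint} and \eqref{eq:metagrad} below are hypotheses of
the theorem, and nothing else about the algorithms is used.

\subsection{Hedge Setting}

In round $t$ the learner uses the past losses to choose a probability vector
$w_t$ on countably many experts, and then sees their losses
$\ell_t^k \in [0,1]$. Let
\[
R_T^k = \sum_{t=1}^T \bigl(\ip{w_t}{\ell_t} - \ell_t^k\bigr),
\qquad
V_T^k = \sum_{t=1}^T \bigl(\ip{w_t}{\ell_t} - \ell_t^k\bigr)^2 .
\]
For every loss sequence and every expert $k$ with prior mass $\pi^k>0$,
Squint \citep{squint} satisfies
\begin{equation}\label{eq:squint}
R_T^k \le \sqrt{V_T^k K_T^k} + K_T^k,
\qquad K_T^k = O(-\ln \pi^k + \ln\ln T).
\end{equation}

\subsection{Online Convex Optimization (OCO)}

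Now the learner chooses $w_t$ in a compact convex set
$\U \subseteq \mathbb R^d$ of diameter at most $D$, and then sees a convex
loss $\ell_t$ with (sub)gradients of norm at most $G$. The losses are scaled
so that $DG=1$. By convexity, the regret
$R_T^u = \sum_{t=1}^T (\ell_t(w_t)-\ell_t(u))$ is at most $\tilde R_T^u$,
where
\[
\tilde R_T^u = \sum_{t=1}^T \ip{w_t-u}{\nabla \ell_t(w_t)},
\qquad
V_T^u = \sum_{t=1}^T \ip{w_t-u}{\nabla \ell_t(w_t)}^2 .
\]
For every loss sequence and every $u \in \U$, MetaGrad \citep{metagrad}
satisfies
\begin{equation}\label{eq:metagrad}
\tilde R_T^u \le \sqrt{V_T^u K_T} + K_T,
\qquad K_T = O(d \ln T).
\end{equation}

\subsection{Stochastic Assumptions}

Let the losses be random, with arbitrary dependence between rounds, and write
$\E_{t-1}$ for expectation under the conditional law of $\ell_t$ given
$\ell_1,\ldots,\ell_{t-1}$. Let $\F$ be the set of predictors, that is, the
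experts or the points of $\U$. We assume that a fixed $f^* \in \F$ (written
$k^*$ or $u^*$) almost surely minimizes the conditional expected loss in
every round. The \emph{excess losses} are
\[
x_t^k = \ell_t^k - \ell_t^{k^*} \quad\text{(Hedge)},
\qquad
x_t^u = \ip{u-u^*}{\nabla \ell_t(u)} \quad\text{(OCO)}.
\]
Their conditional means are nonnegative by the choice of $f^*$; for OCO, use
$x_t^u \ge \ell_t(u)-\ell_t(u^*)$.

\begin{condition}[$(B,\kappa)$-Bernstein; \citealp{BM06}]\label{cond:bern}
For constants $B \ge 0$ and $\kappa \in [0,1]$, and with the convention
$0^0=1$, almost surely
\[
\E_{t-1}\bigl[(x_t^f)^2\bigr] \le B \bigl(\E_{t-1}[x_t^f]\bigr)^\kappa
\qquad \text{for all $f \in \F$ and all $t$.}
\]
\end{condition}

\subsection{Main Result}\label{sec:main}

Fix $T \ge 1$, and let $K>0$ be the deterministic complexity term:
$K_T^{k^*}$ for Hedge and $K_T$ for OCO. For $L>0$ define the rate
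\[
r(L) = \max\Bigl\{L,\;
(BL)^{\frac{1}{2-\kappa}}\, T^{\frac{1-\kappa}{2-\kappa}}\Bigr\}.
\]

\begin{theorem}\label{thm:main}
Suppose that Condition~\ref{cond:bern} holds and that the learner satisfies
\eqref{eq:squint} or \eqref{eq:metagrad}. Then
\[
\E\bigl[R_T^{f^*}\bigr] \le 6\, r(K).
\]
Moreover, for every $\delta \in (0,1]$, with probability at least $1-\delta$,
\[
R_T^{f^*} \le 6 \sqrt{K/L}\; r(L),
\qquad \text{where } L = K + \ln(1/\delta).
\]
\end{theorem}

This contains Theorem~3 of \citet{KGE16}. Indeed, put
$M = L^{\frac{1}{2-\kappa}} T^{\frac{1-\kappa}{2-\kappa}}$, a weighted
geometric mean of $L$ and $T$. If $L \le T$, then $L \le M$ and so
$r(L) \le \max\{1,B\}\, M$. If $L>T$, then trivially
$R_T^{f^*} \le T \le M$. As $K \le L$, we obtain their two bounds
\[
\E\bigl[R_T^{f^*}\bigr]
= O\Bigl(K^{\frac{1}{2-\kappa}} T^{\frac{1-\kappa}{2-\kappa}}\Bigr)
\quad\text{and}\quad
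R_T^{f^*}
= O\Bigl((K-\ln\delta)^{\frac{1}{2-\kappa}}
T^{\frac{1-\kappa}{2-\kappa}}\Bigr),
\]
the second with probability at least $1-\delta$. The implied constant is at
most $6\max\{1,B\}$ for all $K$, $T$, $\delta$ and $\kappa$. The factor
$\sqrt{K/L}$ that we just discarded is an improvement when $\ln(1/\delta)$ is
large compared to $K$. Their extension to uncountably many experts also
follows from our calculation; see Appendix~\ref{app:cont}.

\section{Examples}\label{sec:examples}

We evaluate the bound at the two extreme exponents. The Bernstein constants
in the second and third examples are due to \citet[Section~3]{KGE16}.

\subsection{Hedge Setting: The Slow Case $\kappa=0$}

Since $|x_t^k| \le 1$, the $(1,0)$-Bernstein condition is automatic. For
$L \le T$ the tail bound reads $6\sqrt{KT}$. It does not depend on $\delta$,
in agreement with the worst-case guarantee.

\subsection{Hedge Setting: A Gap}

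Suppose that $\E_{t-1}[x_t^k] \ge \alpha$ for all $t$ and $k \ne k^*$, where
$\alpha \in (0,1]$. Then the $(1/\alpha,1)$-Bernstein condition holds and
$r(L)=L/\alpha$. So with probability at least $1-\delta$,
\[
R_T^{k^*} \le \frac{6}{\alpha} \sqrt{K\bigl(K+\ln(1/\delta)\bigr)} .
\]
This recovers the $\sqrt{\ln(1/\delta)}$ dependence that
\citet[Theorem~11]{GSE14} proved for independent losses.

\subsection{OCO: Absolute Loss}

Let $\U=[0,1]$ and $\ell_t(u)=|u-y_t|$, where the $y_t$ are i.i.d.\ on
$[0,1]$ with distribution function $F$ and density at least $m>0$. Then $u^*$
is the median, and
\[
\E[x_t^u] = (u-u^*)\bigl(2F(u)-1\bigr) \ge 2m(u-u^*)^2
= 2m\,\E\bigl[(x_t^u)^2\bigr].
\]
Hence $\kappa=1$ and $B=1/(2m)$. For fixed $m$, MetaGrad has regret
$O\bigl(\ln T+\sqrt{\ln T\,\ln(1/\delta)}\bigr)$ with probability at least
$1-\delta$.

\section{Proof of Main Result}\label{sec:proof}

We first put the two settings in a common notation, and then prove the
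theorem.

\subsection{Notation: The Excess Loss of the Learner}

Let $x_t = \sum_k w_t^k x_t^k$ for Hedge and $x_t = x_t^{w_t}$ for OCO, and
write
\[
\mu_t = \E_{t-1}[x_t], \qquad
S = \sum_{t=1}^T x_t, \qquad
V = \sum_{t=1}^T x_t^2 .
\]
In both settings the regret guarantee says that
\begin{equation}\label{eq:regret}
R_T^{f^*} \le S \le \sqrt{KV} + K .
\end{equation}
Since $w_t$ is determined by the past, we also have, almost surely,
\begin{equation}\label{eq:bern}
|x_t| \le 1, \qquad \mu_t \ge 0, \qquad \E_{t-1}[x_t^2] \le B \mu_t^\kappa .
\end{equation}
For OCO the last inequality is Condition~\ref{cond:bern} at $f=w_t$. For
Hedge, average the condition over $k \sim w_t$ and use that $x \mapsto x^2$
is convex and $\mu \mapsto \mu^\kappa$ is concave.

\subsection{From Second-order Bound to Fast Rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r=r(L)$ and $\gamma = L/(3r)$. The inequalities $r \ge L$ and
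$r^{2-\kappa} \ge BLT^{1-\kappa}$ say that $\gamma \le 1/3$ and
$3\gamma B \le (r/T)^{1-\kappa}$. A weighted geometric mean of two
nonnegative numbers is at most their sum, so \eqref{eq:bern} gives
\begin{equation}\label{eq:linear}
3\gamma\, \E_{t-1}[x_t^2] \le (r/T)^{1-\kappa} \mu_t^\kappa \le r/T + \mu_t .
\end{equation}
Let $z_t = \gamma^2 x_t^2 - \gamma x_t$. Then
$|z_t| \le \frac43 \gamma |x_t|$, so $z_t^2 \le 2\gamma^2 x_t^2 \le 1$. As
$e^z \le 1+z+z^2$ for $|z| \le 1$,
\begin{equation}\label{eq:step}
\E_{t-1}[e^{z_t}]
\le 1 + \gamma\, \E_{t-1}\bigl[3\gamma x_t^2 - x_t\bigr]
\le 1 + \gamma r/T
\le e^{L/(3T)} .
\end{equation}
Multiplying over the $T$ rounds, by the tower rule,
\begin{equation}\label{eq:moment}
\E\bigl[e^{\gamma^2 V - \gamma S}\bigr] \le e^{L/3}.
\end{equation}
By \eqref{eq:regret} and the AM--GM inequality,
$\gamma S \le \frac12 (\gamma^2 V + K) + \gamma K
\le \frac12 \gamma^2 V + K$. Therefore
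\begin{equation}\label{eq:variance}
\E\bigl[e^{\gamma^2 V/2}\bigr] \le e^{K+L/3}.
\end{equation}

By Markov's inequality, with probability at least $1-\delta$ we have
$\gamma^2 V/2 \le K + L/3 + \ln(1/\delta) = 4L/3$, that is,
$V \le 24\, r^2/L$. On this event \eqref{eq:regret} and $K \le L \le r$ give
\[
R_T^{f^*} \le \sqrt{24K/L}\; r + K \le 6\sqrt{K/L}\; r .
\]
For the expectation take $\delta=1$, so that $L=K$. Jensen's inequality turns
\eqref{eq:variance} into $\E[V] \le 24\, r^2/K$, and \eqref{eq:regret} into
$\E[R_T^{f^*}] \le \sqrt{K\,\E[V]} + K \le 6r$.
\end{proof}

\section{Conclusion}

The fast rates of Squint and MetaGrad follow from one Taylor estimate, the
tower rule, and the inequalities of Markov and Jensen. The saving comes from
keeping the second moment throughout. Passing to the central condition
discards it, and \citet{KGE16} then need their Lemmas~8, 10 and~11 and
Theorem~12 to bring a quadratic term back. The two lines \eqref{eq:linear}
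and \eqref{eq:step} take the place of these four results, of the conversion
to the central condition (their Appendix~B), and of the study of the cumulant
generating function (their Section~4.2). Defining $\gamma$ from the target
rate removes the final optimization (their Appendix~E). It also avoids the
exponent $1/(1-\kappa)$, so that $\kappa=1$ needs no separate treatment.

\begin{thebibliography}{99}

\bibitem[Bartlett and Mendelson(2006)]{BM06}
P.~L. Bartlett and S.~Mendelson.
Empirical minimization.
\emph{Probability Theory and Related Fields}, 135(3):311--334, 2006.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CesaBianchiLugosi2006}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[Van Erven and Koolen(2016)]{metagrad}
T.~van Erven and W.~M. Koolen.
MetaGrad: Multiple learning rates in online learning.
In \emph{NeurIPS}, 2016. arXiv:1604.08740.

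\bibitem[Van Erven et~al.(2015)]{EGMRW15}
T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid and R.~C. Williamson.
Fast rates in statistical and online learning.
\emph{Journal of Machine Learning Research}, 16:1793--1861, 2015.

\bibitem[Van Erven et~al.(2021)]{metagrad21}
T.~van Erven, W.~M. Koolen and D.~van der Hoeven.
MetaGrad: Adaptation using multiple learning rates in online learning.
\emph{Journal of Machine Learning Research}, 22, 2021. arXiv:2102.06622.

\bibitem[Freedman(1975)]{Freedman1975}
D.~A. Freedman.
On tail probabilities for martingales.
\emph{Annals of Probability}, 3(1):100--118, 1975.

\bibitem[Gaillard and Wintenberger(2018)]{GW18}
P.~Gaillard and O.~Wintenberger.
Efficient online algorithms for fast-rate regret bounds under sparsity.
In \emph{NeurIPS}, 2018. arXiv:1805.09174.

\bibitem[Gaillard et~al.(2014)]{GSE14}
P.~Gaillard, G.~Stoltz and T.~van Erven.
A second-order bound with excess losses.
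In \emph{COLT}, 2014. arXiv:1402.2044.

\bibitem[Gr\"unwald et~al.(2023)]{ESI23}
P.~D. Gr\"unwald, M.~F. P\'erez-Ortiz and Z.~Mhammedi.
Exponential stochastic inequality.
arXiv:2304.14217, 2023.

\bibitem[Koolen and Van Erven(2015)]{squint}
W.~M. Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
In \emph{COLT}, 2015.

\bibitem[Koolen(2015)]{blog}
W.~M. Koolen.
The relative entropy bound for Squint.
Blog post, \texttt{blog.wouterkoolen.info/Squint\_PAC/post.html}, 2015.

\bibitem[Koolen et~al.(2016)]{KGE16}
W.~M. Koolen, P.~Gr\"unwald and T.~van Erven.
Combining adversarial guarantees and stochastic fast rates in online learning.
In \emph{NeurIPS}, 2016. arXiv:1605.06439.

\bibitem[Sun et~al.(2026)]{SCGS26}
H.~Sun, E.~Chzhen, L.~Ganassali and G.~Stoltz.
A general condition for fast rates in multi-group learning.
arXiv:2610.26198, 2026.

\bibitem[Wintenberger(2021)]{W21}
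O.~Wintenberger.
Stochastic online convex optimization. Application to probabilistic time
series forecasting.
arXiv:2102.00729, 2021.

\end{thebibliography}

\appendix

\section{Continuous Models}\label{app:cont}

This appendix is not needed for Theorem~\ref{thm:main}. It treats the Hedge
setting with a possibly uncountable class $\F$, where $f^*$ may have prior
mass zero. The learner now plays a distribution $w_t$ on $\F$. With
$x_t = \E_{f \sim w_t}[x_t^f]$ we still have \eqref{eq:bern} and
$R_T^{f^*}=S$. Fix a nonrandom distribution $u$ on $\F$, and let
\[
C = \E_{f \sim u} \sum_{t=1}^T x_t^f,
\qquad
V^u = \E_{f \sim u} \sum_{t=1}^T (x_t - x_t^f)^2 .
\]
In place of \eqref{eq:squint} we assume the relative entropy bound for Squint
\citep{blog}, in the form used by \citet[Appendix~F]{KGE16}:
\begin{equation}\label{eq:kl}
S - C \le 2\sqrt{V^u K} + K,
\qquad K = O\bigl(\mathrm{KL}(u \,\|\, \pi) + \ln\ln T\bigr).
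\end{equation}

\begin{theorem}\label{thm:cont}
Under Condition~\ref{cond:bern} and \eqref{eq:kl}, we have
$\E[R_T^{f^*}] \le 3\,\E[C] + 29\, r(K)$. For $\delta \in (0,1]$ and
$L = K+\ln(1/\delta)$, we have $R_T^{f^*} \le 3C + 29\, r(L)$ with
probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Take $r$ and $\gamma$ as before, and let
\[
W = V + \E_{f \sim u} \sum_{t=1}^T (x_t^f)^2,
\qquad
Z = \gamma^2 W - \gamma (S+C).
\]
The derivation of \eqref{eq:moment} used only \eqref{eq:bern}, so it applies
to each sequence $(x_t^f)_t$ as well as to $(x_t)_t$. The variable $Z/2$ is
an average of the corresponding exponents, with weight $\frac12$ on the
learner and $\frac12$ on $f \sim u$. By convexity,
$\E[e^{Z/2}] \le e^{L/3}$.

Since $V^u \le 2W$, the bound \eqref{eq:kl} and AM--GM give
$2\gamma(S-C) \le \gamma^2 W + 8K + 2\gamma K$, and hence
$\gamma(S-3C) \le Z + 9K$. By Markov's inequality, with probability at least
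$1-\delta$ the right-hand side is at most
\[
2L/3 + 2\ln(1/\delta) + 9K \le 29L/3 = 29\gamma r .
\]
For $\delta=1$, Jensen's inequality gives the same bound on its expectation.
\end{proof}

If a constant $C_T \ge 0$ bounds $C$ in expectation (for the first claim) or
surely (for the second), these bounds are at most $32\, r(K+C_T)$ and
$32\, r(L+C_T)$. The remark after Theorem~\ref{thm:main} then yields
Theorem~13 of \citet{KGE16}.

\end{document}
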